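# The Hidden Smoothness of Simple Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is called simple if an unknown time-invariant filter of order $T$ and norm at most $\rho/\sqrt{2T+1}$ reproduces it with small bias on a range $[-L,L]$. We ask what one such filter reveals about the signal on time scales longer than $T$. It turns out that $\rho$ acts as a smoothness index. The filter generates oracles of every order $N\ge T$, whose bias grows at most like $(N/T)^k$ for an explicit even integer $k=k(\rho)$. For fixed $\rho$, this yields the minimax rate of pointwise estimation for all $L\ge 3T$, attained by convex optimization. When $L=\infty$, the price for adaptation is $(\ln T)^{k/(2k+1)}$, and its exponent jumps at $\rho=\frac32,\frac{15}8,\frac{35}{16},\dots$ We also prove an inverse theorem: a signal of polynomial growth which is simple on the whole line is locally close to an exponential polynomial of order $O(\rho^2)$, whatever its amplitude.

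**Keywords:** adaptive filtering, minimax estimation, price for adaptation, inverse theorems, exponential polynomials

## 1. Introduction

Suppose that the value $x_0$ of a deterministic complex sequence $x$ is to be estimated from
$$y_\tau=x_\tau+\sigma\zeta_\tau,\qquad \tau\in\mathbb Z,$$
where the real and imaginary parts of all $\zeta_\tau$ are independent $\mathcal N(0,1)$ variables.

Harchaoui, Juditsky, Nemirovski and Ostrovsky (2015), henceforth HJNO, study this problem without specifying a function class, following Juditsky and Nemirovski (2009). They assume only that there is a *linear oracle*: an unknown filter of order $T$ and norm at most $\rho/\sqrt{2T+1}$ whose bias on $[-L,L]$ is at most $\vartheta$. For fixed $\rho$ and $L\ge3T$, their estimate has error $O(\sigma\sqrt{\ln T/T}+\vartheta)$. Their lower bound is of order $\sigma\sqrt{\ln T/(L+T)}$.

For $\vartheta\asymp\sigma/\sqrt T$, these bounds agree when $L\asymp T$. As $L$ grows, the first stays unchanged and the second tends to zero. One might expect that a long record allows us to learn the oracle, so that the logarithm disappears. One might also expect the long record to be useless, since nothing is assumed about filters wider than $T$. To decide, we need to answer a structural question.

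> *Does one good filter, of one width, force the signal to be regular at all larger widths? If so, how regular?*

We show that it does, and that the order of regularity is determined by the norm of the filter. Both expectations above turn out to be wrong. Our results are as follows.

- An oracle of order $T$ can be dilated to any order $N\ge T$, with the bias multiplied by $O((N/T)^{k(\rho)})$. Here $k(\rho)$ is the largest order of a kernel on $[-1,1]$ whose variance is at most $\rho^2$ times that of the uniform kernel (Theorem 4).
- The resulting bias–variance trade-off is the minimax risk, up to factors depending only on $\rho$ (Theorem 3). It is attained without knowing $L$ or $\vartheta$, provided $\vartheta\le\sigma\sqrt{\ln T/T}$ (Theorem 5). In prediction, by contrast, a long record does not improve the rate when $\rho>1$ (Proposition 6).
- Each oracle has $O(\rho^2)$ complex frequencies which locally account for all signals of polynomial growth that it reproduces (Theorem 7). Consequently, every "parametric" signal of HJNO solves a difference equation of order $O(\rho^2)$ (Corollary 8).

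Rates with exponent $k/(2k+1)$ and an extra logarithm are familiar from Lepskii (1991). They were obtained for signals of unknown structure by Goldenshluger and Nemirovski (1997) and Juditsky and Nemirovski (2010). In those works, $k$ is part of the hypothesis, through a differential inequality or an approximation property at every scale. Here it is deduced from an assumption at a single scale.

Later work on adaptive filtering improves the dependence on $\rho$ for signals in, or close to, a shift-invariant subspace of small dimension (Ostrovsky et al., 2016; Harchaoui et al., 2018; Ostrovskii, 2024). These papers show that such closeness implies simplicity. Theorem 7 goes in the opposite direction. We know of no earlier upper bound for the full class of simple signals which improves as $L$ grows.

## 2. Problem statement

**Filters.** Let $\mathbb C_T(\mathbb Z)$ be the space of complex sequences supported on $[-T,T]$. We write $[q*x]_t=\sum_\tau q_\tau x_{t-\tau}$, denote the identity filter by $1$, and set $[\Delta x]_t=x_{t-1}$. The transfer function of a filter $q$ is
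$$q(\omega)=\sum_\tau q_\tau e^{-i\tau\omega},\qquad\omega\in\mathbb C.$$
Zeros are always counted with multiplicity, and $D(w,r)$ is the closed disc with center $w$ and radius $r$.

**Risk and constants.** For a set $\mathcal X$ of signals, the minimax risk $R(\mathcal X)$ is the infimum of those $\delta$ for which some estimate satisfies
$$\sup_{x\in\mathcal X}P(|\widehat x_0-x_0|>\delta)\le1/8.$$
The positive constants $c,C,T_0$ depend only on $\rho$ and may change from line to line. The constant $C_0=10^5$ is absolute and has not been optimized.

### 2.1. Simple signals and their smoothness index

**Definition 1** (HJNO). *Let $\rho\ge1$, $\vartheta\ge0$, $T\in\mathbb Z_+$ and $L\in\mathbb Z_+\cup\{\infty\}$. A filter $\phi\in\mathbb C_T(\mathbb Z)$ is $\rho$-simple if $\|\phi\|_2\le\rho(2T+1)^{-1/2}$. We write $x\in\mathcal S_{L,T}[\vartheta,\rho]$ if some such filter satisfies*
$$|x_\tau-[\phi*x]_\tau|\le\vartheta,\qquad|\tau|\le L.$$

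This is the class $\mathcal S^0_{L,T}(\theta,\rho)$ of HJNO, with
$$\vartheta=\sigma\theta\rho(2T+1)^{-1/2}.\tag{1}$$
No bound is imposed on the size of $x$. Note that a $\rho$-simple filter satisfies $\|\phi\|_1\le\rho$.

**Definition 2.** *Put $\rho_j=(2j+1)!!/(2j)!!$ for $j\ge0$. The smoothness index of $\rho\ge1$ is*
$$k(\rho)=2j+2\quad\text{for }\rho_j\le\rho<\rho_{j+1}.$$

By Wallis' formula, $k(\rho)\sim\pi\rho^2/2$ as $\rho\to\infty$. The numbers $\rho_j$ are the normalized $L_2$-norms of the classical minimum variance kernels; see Gasser et al. (1985).

### 2.2. Recovery over a long range: limits of performance

With $k=k(\rho)$, define
$$v(N)=\sigma\sqrt{\frac{\ln N}{N}},\qquad b(N)=\vartheta\Big(\frac NT\Big)^{k},\qquad 
\Psi=\min\Big\{\sigma,\ \inf_{T\le N\le L}\,[v(N)+b(N)]\Big\},$$
where $N$ runs over integers.

**Theorem 3.** *Let $\rho\ge1$, $T\ge T_0$, $3T\le L\le\infty$ and $\vartheta\ge0$. Then*
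$$c\,\Psi\le R(\mathcal S_{L,T}[\vartheta,\rho])\le C\,\Psi.$$
*If $\rho$ equals one of the jump points $\rho_1,\rho_2,\dots$, the lower bound is asserted for $\vartheta\ge\sigma T^{-2}$.*

**Remark.** Fix $\theta>0$ in (1), so that the oracle has risk of order $\sigma/\sqrt T$. By Theorem 3, the price for adaptation is
$$\frac{R(\mathcal S_{L,T}[\vartheta,\rho])}{\sigma/\sqrt T}\asymp\sqrt{\frac{T\ln T}{L}}+(\ln T)^{k/(2k+1)}.$$
Thus the lower bound of HJNO has the right order up to $L\asymp T(\ln T)^{1/(2k+1)}$. Beyond this point the price stays at the following level.

| Range of $\rho$ | $[1,\frac32)$ | $[\frac32,\frac{15}8)$ | $[\frac{15}8,\frac{35}{16})$ |
|---|---|---|---|
| Index $k(\rho)$ | $2$ | $4$ | $6$ |
| Price for $L=\infty$ | $(\ln T)^{2/5}$ | $(\ln T)^{4/9}$ | $(\ln T)^{6/13}$ |

**Remark.** For more accurate oracles, the index also governs the power of $T$. If $\theta=T^{-\alpha}$ with $0<\alpha\le1$ and $L=\infty$, the minimax risk is of order
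$$\sigma\,T^{-\frac12-\frac{\alpha}{2k+1}}(\ln T)^{\frac k{2k+1}}.$$
This is polynomially smaller than the oracle's guarantee $\sigma/\sqrt T$.

Theorem 3 is a statement about fixed $\rho$. Its constants deteriorate as $\rho$ approaches a jump point, and we make no claim about their growth in $\rho$.

## 3. Adaptive recovery procedures

The upper bound rests on a deterministic fact about filters.

**Theorem 4** (Dilation of an oracle). *For each $\rho\ge1$ there is $\bar\rho\ge1$ with the following property. Let $N\ge T\ge T_0$, and let $\phi\in\mathbb C_T(\mathbb Z)$ be $\rho$-simple. Then there are a $\bar\rho$-simple filter $\psi\in\mathbb C_N(\mathbb Z)$ and a filter $g\in\mathbb C_{N-T}(\mathbb Z)$ such that*
$$1-\psi=g*(1-\phi),\qquad\|g\|_1\le\bar\rho\,(N/T)^{k(\rho)}.$$
*In particular, for $T\le N\le L+T$,*
$$\mathcal S_{L,T}[\vartheta,\rho]\subset\mathcal S_{L+T-N,\,N}[\bar\rho\,b(N),\bar\rho].\tag{2}$$

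The exponent cannot be lowered, since the resulting risk bound would contradict Theorem 3.

**Sketch of analysis.** The function $1-\phi(\omega)$ may have $2T$ zeros per period, but only $O(\rho^2)$ of them lie within $1/(2T)$ of the real axis. We choose a simple filter $\chi$ of order about $N$ which equals $1$ at those zeros, and consider the quotient $(1-\chi)/(1-\phi)$.

The norm constraint prevents $1-\phi$ from being flatter than order $k$ at any real frequency. The quotient is therefore $O((N/T)^k)$. It is also analytic in a strip, so its coefficients can be truncated, which gives $g$. The resulting identity involves only finitely supported filters, and hence applies to signals of arbitrary growth.

Comparing two approximation methods by dividing their transfer functions is an idea of Shapiro (1968). Converse inequalities that use a single scale were studied for given approximation methods by Ditzian and Ivanov (1993). Here the estimates must be uniform over a whole $\ell_2$-ball of filters with unknown zeros.

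### 3.1. Accuracy bounds

We run Algorithm A1 of HJNO at widths larger than the one for which an oracle is assumed, and select among the results by Lepskii's rule. Let $F_m$ denote the unitary discrete Fourier transform of the restriction of a sequence to $[-m,m]$.

**Algorithm.** The inputs are $\sigma$, $\rho$, $T$ and a grid $\mathcal G=\{T,2T,4T,\dots,N_{\max}\}$. For each $N\in\mathcal G$, put
$$\kappa_N=2\sqrt{\ln(4N+1)}+2\sqrt{\ln N},\qquad\vartheta_N=\bar\rho(1+\bar\rho)v(N).$$
Minimize $r$ over $r\ge0$ and $\varphi\in\mathbb C_{2N}(\mathbb Z)$, subject to
$$\|F_{2N}(y-\varphi*y)\|_\infty\le\sigma(1+r)\kappa_N+\vartheta_N\sqrt{4N+1},\qquad
\|F_{2N}\varphi\|_1\le\frac r{\sqrt{4N+1}}.$$
With an optimal filter $\widehat\varphi$, set $\widehat x[N]=[\widehat\varphi*y]_0$.

This second-order cone program uses $y_\tau$ for $|\tau|\le4N$. Theorem 5 of HJNO states that if $x\in\mathcal S_{3N,N}[\bar\rho v(N),\bar\rho]$, then with probability at least $1-N^{-2}$,
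$$|\widehat x[N]-x_0|\le(1+4\bar\rho^2)\Big[\frac{\sigma(1+2\bar\rho^2)\kappa_N}{\sqrt{4N+1}}+\vartheta_N\Big].\tag{3}$$
Choose $C_1=C_1(\rho)$ so that the right-hand side is at most $C_1v(N)$. The output is $\bar x=\widehat x[\widehat N]$, where $\widehat N$ is the largest $N\in\mathcal G$ such that
$$|\widehat x[N]-\widehat x[N']|\le2C_1v(N')\quad\text{for all }N'\in\mathcal G,\ N'<N.\tag{4}$$

**Theorem 5.** *Let $T\ge T_0$, $L\ge3T$, $\vartheta\le v(T)$ and $x\in\mathcal S_{L,T}[\vartheta,\rho]$. Let $N_*$ be the largest $N\in\mathcal G$ with $4N\le L+T$ and $b(N)\le v(N)$. With probability at least $1-2T^{-2}$,*
$$|\bar x-x_0|\le3C_1v(N_*).$$
*If $N_*<N_{\max}$, then $v(N_*)\le3\Psi$.*

### 3.2. Predictive estimation

In the prediction problem of HJNO, only $y_\tau$ with $\tau\le-h$ are observed. The oracle is supported on $[h,h+T]$, has norm at most $\rho(T+1)^{-1/2}$, and has bias at most $\vartheta$ on $[-L,0]$. A slowly growing oscillation is invisible in the remote past, so a long record no longer helps.

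**Proposition 6.** *Let $\rho>1$, $T\ge T_0$ and $0\le h\le T$. The minimax prediction risk is at least $c\sigma\sqrt{\ln T/T}$, even for $L=\infty$ and $\vartheta=0$.*

For $L\ge6T$ and $\vartheta\le v(T)$, this matches the upper bound in Theorem 10 of HJNO.

## 4. Simple signals and harmonic oscillations: discussion

An *exponential polynomial of order at most $d$* is a solution of a nontrivial homogeneous linear difference equation with constant coefficients and order at most $d$. It is a combination of sequences $\tau^je^{ia\tau}$ with $a\in\mathbb C$. Real frequencies $a$ give the harmonic oscillations of HJNO.

Such a signal is reproduced exactly by a $\sqrt{2d}$-simple filter of any order (Lemma 12). The following converse resembles Whitney's inequality for polynomial approximation, with an arbitrary filter in place of a finite difference.

**Theorem 7.** *Let $T\ge1$, and let $\phi\in\mathbb C_T(\mathbb Z)$ be $\rho$-simple. There is a difference equation of order at most $3C_0\rho^2$, depending only on $\phi$, whose solution space $V$ satisfies*
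$$\min_{u\in V}\sum_{|\tau-t|\le T}|x_\tau-u_\tau|^2\le80\sum_{\tau\in\mathbb Z}e^{-|\tau-t|/T}\,\big|x_\tau-[\phi*x]_\tau\big|^2\tag{5}$$
*for every $t\in\mathbb Z$ and every $x$ of at most polynomial growth.*

Since $\sum_\tau e^{-|\tau|/T}\le2T+1$, a signal of polynomial growth in $\mathcal S_{\infty,T}[\vartheta,\rho]$ is within root mean square distance $9\vartheta$ of $V$ on every window of length $2T+1$. Neither this error nor the order depends on the amplitude of the signal.

For finite $L$, apply (5) to $x$ truncated to $[-L-T,L+T]$. The root mean square distance on $[-T,T]$ is then at most
$$9\vartheta+18\rho\,e^{-L/(2T)}\max_{|\tau|\le L+T}|x_\tau|.$$

**Remark.** The order $\rho^2$ is optimal. If $\rho^2\le2T+1$, a sum of $\lfloor\rho^2\rfloor$ moving averages, modulated at distinct frequencies $2\pi j/(2T+1)$, is $\rho$-simple and reproduces the corresponding harmonics.

Some growth restriction is also necessary. The $\rho$-simple filter $\rho(2T+1)^{-1/2}\Delta^T$ exactly reproduces a $T$-dimensional space of exponentially growing signals.

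HJNO call a signal *$(\theta,\rho)$-parametric* if, for every $T\ge0$, it belongs to $\mathcal S_{\infty,T}[\vartheta,\rho]$ with $\vartheta$ given by (1). Their examples are exponential polynomials. There are no others, even though the definition allows a bias and arbitrary growth.

**Corollary 8.** *For any $\theta\ge0$, a $(\theta,\rho)$-parametric signal is an exponential polynomial of order at most $4C_0\rho^2$. If it is bounded, it is a sum of at most $\rho^2$ harmonics with real frequencies.*

Thus, for a nonzero signal, the least admissible $\rho^2$ equals the order of its minimal difference equation up to absolute constant factors.

## Appendix A. Proofs

### A.1. Technical results

In Sections A.1 and A.2, $\phi\in\mathbb C_T(\mathbb Z)$ is $\rho$-simple, $p=1-\phi$, and
$$\Sigma=\{z\in\mathbb C:|\operatorname{Im}z|\le1/(2T)\}.$$
We begin with a division estimate of a classical type; compare Hörmander (1962).

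**Lemma 9.** *Let $P,F$ be entire, with $P(w)\ne0$ and $|P|\le e^B|P(w)|$ on $D(w,4r)$. Then $P$ has at most $2B$ zeros in $D(w,2r)$. If $F$ vanishes at these zeros, and also to order $M\ge0$ at $w$, then*
$$\max_{D(w,r)}|F/P|\le\frac{4^{-M}e^{2B}}{|P(w)|}\max_{D(w,4r)}|F|.$$

**Proof.** Normalize so that $P(w)=1$, and let $a_1,\dots,a_m$ be the zeros in question. Jensen's formula gives $m\ln2\le B$.

The polynomial $\Pi(z)=\prod_j\frac{z-a_j}{2r}$ has modulus at most $1$ at $w$, and at least $1$ on the boundary of $D(w,4r)$. Hence $H=P/\Pi$ satisfies $|H(w)|\ge1$ and $|H|\le e^B$ on that disc.

The function $B-\ln|H|$ is nonnegative and harmonic on $D(w,2r)$, and at most $B$ at $w$. By Harnack's inequality it is at most $3B$ on $D(w,r)$, so $|H|\ge e^{-2B}$ there.

Finally, apply the maximum principle to $F(z)\Pi(z)^{-1}\big(\frac{4r}{z-w}\big)^M$. It gives $|F/\Pi|\le4^{-M}\max_{D(w,4r)}|F|$ on $D(w,r)$. Dividing by $H$ proves the claim. ∎

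**Lemma 10.** *Let $T\ge C_0\rho^2$. There is a multiset $\Omega\subset\mathbb C/2\pi\mathbb Z$ of at most $C_0\rho^2$ points, containing all zeros of $p$ in $\Sigma$, with the following property. Every $f\in\mathbb C_T(\mathbb Z)$ whose transfer function vanishes on $\Omega$ can be written as $f=g*p$, where*
$$\sum_\tau e^{|\tau|/T}|g_\tau|^2\le80\|f\|_2^2.$$

**Proof.** $1^\circ$. For $q\in\mathbb C_T(\mathbb Z)$ and real $\omega$, put
$$q^\sharp(\omega)=\Big(\sum_{j\ge0}(2T)^{-2j}|q^{(j)}(\omega)|^2\Big)^{1/2}.$$
This function is continuous. Parseval's identity and Taylor's formula give
$$\frac1{2\pi}\int_0^{2\pi}q^\sharp(\omega)^2d\omega\le\tfrac43\|q\|_2^2,\qquad|q(\omega+z)|\le q^\sharp(\omega)e^{2T|z|}\quad(z\in\mathbb C).\tag{6}$$
By Chebyshev's inequality, the open set $E=\{\phi^\sharp>1/16\}\subset\mathbb R/2\pi\mathbb Z$ has length at most $1100\rho^2/T<2\pi$. For real $a\notin E$, (6) gives
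$$|p|\ge1-e^2/16>1/2\quad\text{on }D(a,1/T).\tag{7}$$

$2^\circ$. Call a component $(a,a+\ell)$ of $E$ *long* if $\ell>1/T$. Since $a\notin E$, on $D(a,8\ell)$ we then have
$$|p|\le1+e^{16T\ell}/16\le e^{16T\ell}|p(a)|.$$
So Lemma 9 applies with $w=a$, $r=2\ell$ and $B=16T\ell$.

For each long component, add to $\Omega$ the zeros of $p$ in $D(a,4\ell)$, together with $M=\lceil50T\ell\rceil$ copies of $a$. This adds at most $83T\ell$ points. In total, $\Omega$ has at most $83\cdot1100\rho^2\le C_0\rho^2$ points.

$3^\circ$. Let $z=\omega+is\in\Sigma$, and let $f$ vanish on $\Omega$. If $\omega$ lies in no long component, it is within $1/(2T)$ of a point outside $E$. Then (6) and (7) give $p(z)\ne0$ and
$$|f(z)/p(z)|\le2e\,f^\sharp(\omega).\tag{8}$$
If $\omega$ lies in a long component $(a,a+\ell)$, then $z\in D(a,2\ell)$. This shows that $\Omega$ contains all zeros of $p$ in $\Sigma$. By (6), $|f|\le e^{18T\ell}f^\sharp(\omega)$ on $D(a,8\ell)$. Lemma 9 therefore yields
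$$|f(z)/p(z)|\le2\cdot4^{-M}e^{50T\ell}f^\sharp(\omega)\le2f^\sharp(\omega).$$

Thus $f/p$ is periodic, holomorphic near $\Sigma$, and satisfies (8) throughout $\Sigma$. Let $g$ be its coefficient sequence. Parseval's identity on the two boundary lines gives
$$\sum_\tau(e^{\tau/T}+e^{-\tau/T})|g_\tau|^2\le2(2e)^2\cdot\tfrac43\|f\|_2^2\le80\|f\|_2^2.\qquad∎$$

The index $k=k(\rho)$ enters through the next lemma.

**Lemma 11.** *Let $T\ge T_0$.*

*(i) For real $\omega$, put $m(r)=\max_{D(\omega,r)}|p|$. For $0<r\le1/T$,*
$$m(r)\ge c(Tr)^k,\qquad m(9r)\le Cm(r).$$

*(ii) There is $\phi^\circ\in\mathbb C_T(\mathbb Z)$ which reproduces all polynomials of degree less than $k$, and such that $\beta\phi^\circ$ is $\rho$-simple for some $\beta\in[1-CT^{-2},1]$. One can take $\beta=1$ unless $\rho\in\{\rho_1,\rho_2,\dots\}$.*

**Proof.** $1^\circ$. Put $n=2T+1$ and
$$\lambda_d=\max\Big\{|Q(0)|:\ \deg Q\le d,\ \frac1n\sum_{|\tau|\le T}|Q(2\tau/n)|^2\le1\Big\}.$$
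The average here is the midpoint rule for $\frac12\int_{-1}^1|Q|^2$. For $d\le k$, the matrices of these two quadratic forms differ by $O(T^{-2})$. Expanding in the Legendre polynomials $P_j$, we get
$$\lambda_d^2=\sum_{j\le d}(2j+1)P_j(0)^2+O(T^{-2})=\rho_{\lfloor d/2\rfloor}^2+O(T^{-2}).\tag{9}$$
For the last equality, note that $P_{2j+1}(0)=0$ and $|P_{2j}(0)|=(2j-1)!!/(2j)!!$. Hence $(4j+1)P_{2j}(0)^2=\rho_j^2-\rho_{j-1}^2$ for $j\ge1$. Also, $\lambda_1=1$ exactly.

$2^\circ$. To prove (i), we may assume $\omega=0$, since modulation preserves the norm of $\phi$. Let $Q$ attain $\lambda_k$. Its coefficients are bounded by $C$. Since $\rho<\rho_{k/2}$, the Cauchy–Schwarz inequality and (9) give
$$\Big|\sum_\tau p_\tau Q(2\tau/n)\Big|\ge\lambda_k-\rho\ge c.$$
On the other hand, Cauchy's estimate gives
$$\Big|\sum_\tau p_\tau\tau^j\Big|=|p^{(j)}(0)|\le j!\,m(r)r^{-j}.$$
It follows that $c\le Cm(r)\sum_{j\le k}(Tr)^{-j}$, which is the first claim.

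For $j>k$ we have $|p^{(j)}(0)|\le\rho T^j$. Taylor's formula and the first claim then give
$$m(9r)\le m(r)\sum_{j\le k}9^j+\rho e^9(Tr)^{k+1}\le Cm(r).$$

$3^\circ$. Represent the functional $Q\mapsto Q(0)$, on polynomials of degree less than $k$, by the discrete inner product above. This gives a reproducing filter $\phi^\circ$ of norm $\lambda_{k-1}/\sqrt n$. Take $\beta=\min\{1,\rho/\lambda_{k-1}\}$. Then (ii) follows from (9), the inequality $\rho\ge\rho_{k/2-1}$, and $\lambda_1=1$. ∎

The last lemma is known (Ostrovsky et al., 2016; see also Ostrovskii, 2024, Proposition 2.2). We recall the argument.

**Lemma 12.** *For a multiset of $d$ points of $\mathbb C/2\pi\mathbb Z$ and $M\in\mathbb Z_+$, there is $\chi\in\mathbb C_M(\mathbb Z)$ with $\|\chi\|_2^2\le d/(M+1)$ such that $1-\chi(\omega)$ vanishes on the multiset.*

**Proof.** Let $V$ be spanned by the sequences $\tau^je^{ia\tau}$, where $a$ is in the multiset and $j$ is less than its multiplicity. A filter annihilates $V$ exactly when its transfer function vanishes on the multiset.

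The orthogonal projector onto the restriction of $V$ to $\{0,\dots,M\}$ has squared Frobenius norm at most $d$. So one of its rows has squared norm at most $d/(M+1)$. This row reproduces every element of $V$ at one instant. Since $V$ is shift-invariant, the corresponding filter does so at all instants. ∎

### A.2. Proof of Theorem 4

If $N<19T$, take $\psi=\phi$ and $g=1$. Otherwise put $M=\lfloor N/19\rfloor$ and $K=M/T\ge1$.

$1^\circ$. Let $\Omega_0$ be the multiset of zeros of $p$ in $\Sigma$, modulo $2\pi$. By Lemma 10, it has at most $C$ points. Take $\chi\in\mathbb C_M(\mathbb Z)$ from Lemma 12 for $\Omega_0$, and put $f=1-\chi$. Then
$$\|\chi\|_2^2\le C/M,\qquad\|f\|_1\le C,\qquad|f(z)|\le Ce^{M|\operatorname{Im}z|}.$$
The quotient $\gamma=f/p$ is periodic and holomorphic near $\Sigma$. We also write $\gamma$ for its coefficient sequence, so that $f=p*\gamma$.

$2^\circ$. Let $\omega$ be real and $0<r\le1/(10T)$. Choose $w\in D(\omega,r)$ with $|p(w)|=m(r)$. Then
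$$D(\omega,r)\subset D(w,2r),\qquad D(w,4r)\subset D(\omega,5r)\subset\Sigma,\qquad D(w,8r)\subset D(\omega,9r).$$
By Lemma 11(i), Lemma 9 applies at $w$ with radius $2r$ and $B\le C$. With $F=f$, it gives
$$\max_{D(\omega,r)}|\gamma|\le C(Tr)^{-k}e^{9Mr}.\tag{10}$$
If $p$ has no zero in $D(\omega,5r)$, we can take $F=1$ instead. Since $|f(\omega)|\le C$, this gives
$$|\gamma(\omega)|\le C(Tr)^{-k}.\tag{11}$$

Let $\delta(\omega)$ be the smaller of $1/(2T)$ and the distance, modulo $2\pi$, from $\omega$ to the real parts of the points of $\Omega_0$. Use (10) with $r=1/(10M)$ and, when $\delta(\omega)>0$, use (11) with $r=\delta(\omega)/6$. We obtain
$$|\gamma(\omega)|\le C\min\Big\{K,\frac1{T\delta(\omega)}\Big\}^k.\tag{12}$$

$3^\circ$. The set $A=\{\omega\in[0,2\pi):|\phi(\omega)|>1/2\}$ has length at most $C/T$. Outside $A$,
$$|\gamma-1|=|\phi-\chi|/|p|\le2|\phi-\chi|,$$
and the square of the right-hand side has integral at most $C/T$. On $A$, we use (12) and the bound on the size of $\Omega_0$. Altogether,
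$$\|\gamma-1\|_2^2\le\frac CT+C\int_{\mathbb R}\min\Big\{K,\frac1{T|s|}\Big\}^{2k}ds\le\frac{CK^{2k}}M.\tag{13}$$

$4^\circ$. We repeat this splitting on the lines $\operatorname{Im}z=\pm1/(10T)$. There, (10) gives $|\gamma|\le Ce^K$. Over a period of either line, the integral of $|\phi|^2$ is at most $C/T$, and that of $|\chi|^2$ is at most $Ce^{K/5}/M$. In particular, the set where $|\phi|>1/2$ again has length at most $C/T$. Parseval's identity now gives
$$\sum_{\tau\ne0}e^{|\tau|/(5T)}|\gamma_\tau|^2\le Ce^{2K}/T.$$
Consequently,
$$\sum_{|\tau|>18M}|\gamma_\tau|^2\le Ce^{-K}/T\le C/M.\tag{14}$$

$5^\circ$. Let $g$ be the truncation of $\gamma$ to $[-18M,18M]$, and put $\psi=1-p*g$. Since $18M\le N-T$, both filters have the required supports. By (13),
$$\|g\|_1\le1+\sqrt{36M+1}\,\|\gamma-1\|_2\le CK^k.$$
Also $\psi=\chi+p*(\gamma-g)$, so (14) gives
$$\|\psi\|_2\le\|\chi\|_2+(1+\rho)\|\gamma-g\|_2\le C/\sqrt M.$$
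Since $N/38\le M\le N$, the stated bounds follow. Finally, (2) follows from $x-\psi*x=g*(x-\phi*x)$. ∎

### A.3. Proof of Theorem 5

The function $b$ is nondecreasing, and $v$ is decreasing on $[3,\infty)$. By (2), $x\in\mathcal S_{3N,N}[\bar\rho v(N),\bar\rho]$ for every $N\in\mathcal G$ with $N\le N_*$. So (3) holds for all these $N$, except with probability at most $\sum_{j\ge0}(2^jT)^{-2}\le2T^{-2}$.

On this event $N_*$ satisfies (4). Hence $\widehat N\ge N_*$, and
$$|\bar x-x_0|\le|\widehat x[\widehat N]-\widehat x[N_*]|+|\widehat x[N_*]-x_0|\le3C_1v(N_*).$$

Now suppose $N_*<N_{\max}$, and let $T\le N\le L$. If $N\le8N_*$, then $v(N)\ge v(N_*)/3$. If $N>8N_*$, then $8N_*<L$, and the maximality of $N_*$ gives
$$b(N)\ge b(2N_*)>v(2N_*)\ge v(N_*)/3.$$
Since also $v(N_*)\le\sigma$, we conclude that $v(N_*)\le3\Psi$. ∎

### A.4. Proof of Theorem 3

$1^\circ$. For $\vartheta\le v(T)$, the upper bound follows from Theorem 5 with a sufficiently long grid. When $\vartheta=0$ and $L=\infty$, we let $N_{\max}\to\infty$.

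For $\vartheta>v(T)$, we have $\Psi\ge\min\{\sigma,\vartheta\}$. The estimate $y_0$ has risk at most $3\sigma$. The original estimate of HJNO, which is (3) at $N=T$ with $\vartheta_T$ replaced by $(1+\bar\rho)\vartheta$, has risk at most $C\vartheta$. This proves the upper bound.

$2^\circ$. For the lower bound we use the standard mixture argument. Suppose that $\mathcal X$ contains $0$ and signals $x^1,\dots,x^J$ such that $x^j_0=a>0$ and
$$J^{-2}\sum_{j,l}\exp\big(\operatorname{Re}\langle x^j,x^l\rangle/\sigma^2\big)\le2,\tag{15}$$
where inner products are taken over the observed instants. Then $R(\mathcal X)\ge a/2$.

Indeed, the left-hand side of (15) is one plus the $\chi^2$-divergence of the uniform mixture from pure noise. Their total variation distance is therefore at most $1/2$. An estimate with risk below $a/2$ would give a test with both errors at most $1/8$, forcing this distance to be at least $3/4$.

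For orthogonal signals, (15) holds whenever $\|x^j\|_2^2\le\sigma^2\ln(J+1)$ for all $j$. In the remaining steps, $R=R(\mathcal S_{L,T}[\vartheta,\rho])$.

$3^\circ$. A spike at the origin of height $\min\{\vartheta,\sigma/2\}$ belongs to the class, with oracle $0$. Taking $J=1$ gives
$$R\ge c\min\{\vartheta,\sigma\}.\tag{16}$$
For finite $L$, put $J=2(L+T)+1$ and $a=v(J)$. The $J$ signals $ae^{2\pi ij\tau/J}\mathbf 1\{|\tau|\le L+T\}$ are orthogonal. Each is reproduced exactly on $[-L,L]$ by a modulated moving average, which is $1$-simple. This recovers a bound of HJNO's type:
$$R\ge c\,v(L).\tag{17}$$

$4^\circ$. We show that for every integer $N\ge T$,
$$R\ge c\min\{v(N),b(N)\}.\tag{18}$$
Put $J=\lfloor2N/(k+1)\rfloor$ and $a=c_1\min\{v(N),b(N)\}$, where $c_1=c_1(\rho)$ is small. Define
$$w_\tau=\cos^k\Big(\frac{\pi\tau}{2N}\Big)\mathbf 1\{|\tau|\le N\},\qquad x^j_\tau=a\,w_\tau\,e^{i\pi(k+1)j\tau/N},\quad1\le j\le J.$$
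On $\{-N+1,\dots,N\}$, the sequence $w_\tau^2$ is a combination of the harmonics $e^{i\pi m\tau/N}$ with $|m|\le k$. For $j\ne l$,
$$k+1\le(k+1)|j-l|\le2N-k-1.$$
Hence the signals are orthogonal. For small $c_1$, they also satisfy $\|x^j\|_2^2\le2Na^2\le\sigma^2\ln(J+1)$.

It remains to check that they belong to the class. The function $\cos^k(\pi s/2)\mathbf 1\{|s|\le1\}$ has a Lipschitz derivative of order $k-1$. By Taylor's formula, the filter of Lemma 11(ii) satisfies $\|w-\phi^\circ*w\|_\infty\le C(T/N)^k$.

Modulate $\beta\phi^\circ$ to the frequency of $x^j$. The result is a $\rho$-simple filter whose bias on all of $\mathbb Z$ is at most
$$Ca(T/N)^k+a(1-\beta).$$
The first term is at most $Cc_1\vartheta$. The second vanishes except at the jump points, where it is at most $Cc_1\sigma T^{-2}\le Cc_1\vartheta$. A small $c_1$ makes the total at most $\vartheta$, which proves (18).

$5^\circ$. There are three cases.

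- If $b(T)\ge v(T)$, then $\Psi\le\min\{\sigma,2\vartheta\}$, and we use (16).
- If $b(N)<v(N)$ for all integers $N\in[T,L]$, then $\Psi\le2v(L)$, and we use (17). For $L=\infty$, this case has $\Psi=0$.
- Otherwise, let $N\in(T,L]$ be the first integer with $b(N)\ge v(N)$. Then $\Psi\le2v(N-1)\le4v(N)$, and we use (18). ∎

### A.5. Proof of Proposition 6

Put $\mu=(\ln\rho)/(2T)$, $J=\lfloor\sqrt T\rfloor$ and $z_j=e^{\mu+2\pi ij/J}$. The signal $x^j_\tau=az_j^\tau$ is reproduced exactly by the filter
$$\phi_s=(T+1)^{-1}z_j^s\,\mathbf 1\{h\le s\le h+T\}.$$
Its norm is at most $e^{2\mu T}(T+1)^{-1/2}=\rho(T+1)^{-1/2}$.

Summing geometric series over $\tau\le-h$, we find
$$\|x^j\|_2^2\le Ca^2T,\qquad|\langle x^j,x^l\rangle|\le Ca^2J\quad(j\ne l).$$
Take $a=c_1v(T)$, with $c_1$ so small that $Ca^2T\le\frac12\sigma^2\ln J$. The left-hand side of (15) is then at most $J^{-1/2}+\exp(C\ln T/\sqrt T)$. This is at most $2$ for $T\ge T_0$, so the risk is at least $a/2$. ∎

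### A.6. Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** If $T<C_0\rho^2$, let $V$ be the space of $(2T+1)$-periodic sequences. The left-hand side of (5) is then zero.

Otherwise, let $V$ be the space associated, as in Lemma 12, with the multiset $\Omega$ of Lemma 10. By duality, the square root of the left-hand side of (5) is the maximum of $|[f*x]_t|$ over those $f\in\mathbb C_T(\mathbb Z)$ with $\|f\|_2\le1$ and $[f*u]_t=0$ for all $u\in V$.

Since $V$ is shift-invariant, such an $f$ annihilates $V$, so its transfer function vanishes on $\Omega$. Write $f=g*p$ as in Lemma 10. The sequence $g$ decays exponentially and $x$ has polynomial growth, so $f*x=g*(p*x)$. The Cauchy–Schwarz inequality gives
$$|[f*x]_t|^2\le\Big(\sum_\tau e^{|\tau|/T}|g_\tau|^2\Big)\Big(\sum_\tau e^{-|\tau|/T}|[p*x]_{t-\tau}|^2\Big),$$
and (5) follows. ∎

**Proof of Corollary 8.** Let $\phi^{(T)}$ be the oracle of order $T$, and put $p^{(T)}=1-\phi^{(T)}$.

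$1^\circ$. We first separate the exponentially growing part of $x$. For $T_1=\lceil\rho^2\rceil$, the oracle has norm less than $1$, so $p^{(T_1)}\ne0$. Up to a scalar and a shift, $p^{(T_1)}$ is a product of at most $2T_1$ factors $1-z\Delta$ with $z\ne0$.

Each factor maps the space of sequences of polynomial growth onto itself. To find a preimage, use a geometric series if $|z|\ne1$, and solve recursively from the origin if $|z|=1$. Since $p^{(T_1)}*x$ is bounded, we can write $x=x'+x''$, where $x'$ has polynomial growth and $p^{(T_1)}*x''=0$. Moving the terms with real frequencies into $x'$, we may assume that all frequencies of $x''$ are nonreal.

For every $T$, the sequence $p^{(T)}*x''=p^{(T)}*x-p^{(T)}*x'$ has polynomial growth. It is also an exponential polynomial with only nonreal frequencies, so it vanishes. Thus $x'$ is parametric with the same oracles.

$2^\circ$. Apply Theorem 7 to $\phi^{(2T)}$ and $x'$. It gives an exponential polynomial $u^{(T)}$ of order at most $d=\lfloor3C_0\rho^2\rfloor$ whose $\ell_2$-distance from $x'$ on $[-2T,2T]$ is at most $9\sigma\theta\rho$. For $|\tau|\le T$, it follows that
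$$\big|x'_\tau-[\phi^{(T)}*u^{(T)}]_\tau\big|\le\frac{\sigma\theta\rho(1+9\rho)}{\sqrt{2T+1}}.$$
So $x'$ is a pointwise limit of exponential polynomials of order at most $d$. Normalize the coefficient vectors of their difference equations to unit length in $\mathbb C^{d+1}$, and pass to a convergent subsequence. The limit is a nontrivial equation satisfied by $x'$. Hence $x$ has order at most $d+2T_1\le4C_0\rho^2$.

$3^\circ$. If $x$ is bounded, then $x_\tau=\sum_{j=1}^sa_je^{i\omega_j\tau}$, with $a_j\ne0$ and real frequencies that are distinct modulo $2\pi$. Since
$$|a_j|\,|p^{(T)}(\omega_j)|\le\|p^{(T)}*x\|_\infty\to0,$$
we have $\phi^{(T)}(\omega_j)\to1$. The Gram matrix of these harmonics, normalized on $[-T,T]$, tends to the identity. Therefore
$$\sum_{j=1}^s|\phi^{(T)}(\omega_j)|^2\le(1+o(1))(2T+1)\|\phi^{(T)}\|_2^2\le(1+o(1))\rho^2.$$
Letting $T\to\infty$ gives $s\le\rho^2$. ∎
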